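# A Short Proof of the Decomposition Theorem for Multilinear Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Pia and Khajavirad proved that the Multilinear set of a hypergraph can be convexified piece by piece whenever the pieces are section hypergraphs that cover it and meet pairwise in one complete hypergraph. They also proved that every incomplete hypergraph is the intersection of some two pieces for which this fails, and that the union of these pieces can have any rank that is at least two and at least the rank of the intersection. We give short proofs of both statements by optimizing out the variables that are not shared. If the intersection is complete, the resulting function is affine in the shared coordinates, and this splits every valid inequality. If it is not, we exhibit an inequality that could only be split by using a missing monomial. Neither proof builds a convex combination or computes a facet. As a by-product, when the common intersection lacks $\kappa$ edges and there are more than $\kappa$ pieces, we show that it suffices to convexify the pieces in groups of $\kappa+1$ rather than $2^\kappa$.

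*Key words: Multilinear polytope; Decomposition; Valid inequalities; Variable elimination; Quadratization*

## 1 Introduction

A standard way to optimize a polynomial over binary points is to introduce one variable for each monomial and then describe the convex hull of the resulting set. This task becomes much easier when the description can be assembled from descriptions of smaller sets of the same kind. This paper concerns the basic theorem on when that is possible.

A *hypergraph* $G$ consists of a finite set $V(G)$ of nodes and a set $E(G)$ of edges, each a subset of $V(G)$ with at least two elements. Its *rank* is the largest size of an edge, or one if there are no edges. We identify a node $v$ with $\{v\}$ and write $I(G)=V(G)\cup E(G)$. The hypergraph is *complete* if $I(G)$ contains every nonempty subset of $V(G)$. A *section hypergraph* of $G$ consists of a subset of the nodes and all edges of $G$ inside that subset. Unions and intersections of hypergraphs are taken on nodes and edges separately.

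With $x^e=\prod_{v\in e}x_v$, the *Multilinear set* and the *Multilinear polytope* of $G$ are

$$\mathcal S_G=\big\{(x^e)_{e\in I(G)} : x\in\{0,1\}^{V(G)}\big\},\qquad \mathrm{MP}_G=\operatorname{conv}\mathcal S_G .$$

Let $G_j$, $j\in J$, be finitely many section hypergraphs with union $G$, and let $z|_{G_j}$ be the restriction of $z\in\mathbb R^{I(G)}$ to the coordinates in $I(G_j)$. The set $\mathcal S_G$ is *decomposable into* $\mathcal S_{G_j}$, $j\in J$, if

$$\mathrm{MP}_G=\big\{z\in\mathbb R^{I(G)} : z|_{G_j}\in \mathrm{MP}_{G_j}\text{ for all }j\in J\big\}. \tag{1}$$

The inclusion "$\subseteq$" always holds. Hence (1) says that every linear inequality valid for $\mathrm{MP}_G$ is implied by inequalities valid for the polytopes $\mathrm{MP}_{G_j}$.

Del Pia and Khajavirad [6, Theorems 1–3] showed that a common intersection of the pieces guarantees decomposability exactly when it is complete. Their theorem extends results of Padberg [15] on the Boolean quadric polytope, and it remains a tool for constructing extended formulations [7].

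Results of this type go back to Chvátal's theorem on clique cutsets and the stable set polytope [3]. We know of two proofs of sufficiency for Multilinear sets, both starting from the fact that the Multilinear polytope of a complete hypergraph is a simplex. The proof in [6] writes a point as a convex combination on each side, matches the multipliers over the simplex, and forms a joint combination. Kolman, Koutecký and Tiwary [11, Lemma 4] use a related gluing argument. The other proof applies Margot's projected faces property [13], for which Conforti and Pashkovich [4] give a compact treatment.

Most of the work in [6] lies in the converse. It requires a family of facets, certified by three families of tight points and a linear system. It also requires a lemma on passing to section hypergraphs, and separate arguments for a missing pair and for higher rank. We are not aware of another proof. The necessity theorem of [4] ranges over arbitrary composition rules and does not produce a hypergraph of prescribed rank.

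Our proofs work with valid inequalities, and their ingredients come from other settings. Optimizing out variables is the step underlying the basic algorithm of pseudo-Boolean optimization [2, 5]. The closest precedent for our sufficiency proof is Lemma 3 of Grimm, Netzer and Schweighofer [9], who use this step to split a positive sparse polynomial into positive summands. On the binary cube their approximation step is unnecessary. Nie, Qu, Tang and Zhang [14, Theorem 3.1] characterize tightness of sparse sum-of-squares relaxations by a splitting analogous to our Lemma 1. For the converse we keep from [6] the idea of attaching one new node on each side and one edge to adjust the rank. We replace the facet computation by two applications of the standard quadratization of a negative monomial [8, 12]. What we add is the observation that these two applications pin a missing monomial from below and from above, so that both directions of the theorem follow from the same principle.

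In Section 2 we prove both directions in the full generality of [6]. In Section 3 we apply the sufficient condition to incomplete intersections and strengthen [6, Theorem 4]. We do not revisit the decomposition algorithm of [6].

## 2 Decomposability via valid inequalities

Let $A(G)$ be the space of affine functions of the variables $z_e$, $e\in I(G)$. For $f\in A(G)$ and a binary vector $x$, let $f[x]$ be the value of $f$ at $z_e=x^e$. Thus $f\le 0$ is valid for $\mathrm{MP}_G$ if and only if $f[x]\le 0$ for all binary $x$. We use the following standard fact (cf. [2]).

**Fact.** *Every function $\varphi:\{0,1\}^U\to\mathbb R$ is a linear combination of the monomials $x^e$, $e\subseteq U$, in exactly one way.*

Indeed, expanding $\sum_{a\in\{0,1\}^U}\varphi(a)\prod_{v:a_v=1}x_v\prod_{v:a_v=0}(1-x_v)$ gives one such combination. The $2^{|U|}$ monomials therefore span a space of dimension $2^{|U|}$, so they form a basis.

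### 2.1 Sufficiency of a complete intersection

The next statement is [6, Theorem 2]. Its case $|J|=2$ is [6, Theorem 1].

**Theorem 1.** *Suppose that $G$ is the union of section hypergraphs $G_j$, $j\in J$, with $|J|\ge2$, any two of which intersect in the same complete hypergraph $\bar G$. Then $\mathcal S_G$ is decomposable into $\mathcal S_{G_j}$, $j\in J$.*

*Proof.* Any linear inequality valid for $\mathrm{MP}_G$ can be written as $\sum_j f_j\le 0$ with $f_j\in A(G_j)$. Let $x$ range over binary vectors on $V(\bar G)$, and $y_j$ over binary vectors on $V(G_j)\setminus V(\bar G)$. Since $\bar G$ is complete, the Fact gives $h_j\in A(\bar G)$ with

$$h_j[x]=\max_{y_j} f_j[x,y_j]\qquad\text{for all }x.$$

By construction, $f_j-h_j\le 0$ is valid for $\mathrm{MP}_{G_j}$. The vectors $y_j$ involve disjoint sets of nodes, so for each $x$ the maxima are attained simultaneously, and therefore $\sum_j h_j[x]\le 0$. Thus $\sum_j h_j\le 0$, which uses only shared coordinates, is valid for the polytope of every piece. These $|J|+1$ inequalities add up to $\sum_j f_j\le 0$. □

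### 2.2 Necessity of a complete intersection

The proof above splits a valid inequality by means of functions of the shared coordinates. We first note that decomposability into two pieces forces such a splitting. We use the affine form of Farkas' lemma [16, Corollary 7.1h]: an affine function that is nonnegative on a nonempty polyhedron $\{z:\ell_1(z)\ge0,\dots,\ell_m(z)\ge0\}$ is a nonnegative combination of the affine functions $\ell_1,\dots,\ell_m$ and the constant $1$.

**Lemma 1.** *Suppose that $\mathcal S_G$ is decomposable into $\mathcal S_{G_1}$ and $\mathcal S_{G_2}$, and that $f_1\in A(G_1)$ and $f_2\in A(G_2)$ satisfy $f_1\le f_2$ on $\mathcal S_G$. Then some $h\in A(G_1\cap G_2)$ satisfies $f_1\le h\le f_2$ on $\mathcal S_G$.*

*Proof.* By (1) and Farkas' lemma, $f_2-f_1=g_1+g_2$ identically, where $g_j\in A(G_j)$ is nonnegative on $\mathrm{MP}_{G_j}$. Take $h=f_1+g_1=f_2-g_2$. It lies in $A(G_1)\cap A(G_2)=A(G_1\cap G_2)$. □

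We can now prove [6, Theorem 3].

**Theorem 2.** *Let $\bar G$ be an incomplete hypergraph of rank $r$, and let $r'\ge\max\{r,2\}$ be an integer. There is a connected hypergraph $G$ of rank $r'$, with distinct section hypergraphs $G_1,G_2$ satisfying $G_1\cup G_2=G$ and $G_1\cap G_2=\bar G$, for which $\mathcal S_G$ is not decomposable into $\mathcal S_{G_1}$ and $\mathcal S_{G_2}$.*

*Proof.* For $j=1,2$, form $G_j$ from $\bar G$ by adding a new node $w_j$ and the edges $\{w_j,v\}$, $v\in V(\bar G)$. Add also to $G_2$ one edge consisting of $w_2$ and $r'-1$ further new nodes. Then $G=G_1\cup G_2$ is connected and has rank $r'$, and $G_1,G_2$ are distinct section hypergraphs of $G$ with intersection $\bar G$.

Let $p$ be a smallest nonempty subset of $V(\bar G)$ that is not in $I(\bar G)$. Pick $u\in p$ and put $q=p\setminus\{u\}$. Since $|p|\ge2$, minimality gives $q\in I(\bar G)$. Let $x$ be a binary vector on $V(\bar G)$, let $y_j$ be the binary value of $w_j$, and let $s=\sum_{v\in q}(1-x_v)$ be the number of zeros of $x$ on $q$. The formulas

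$$f_1[x,y_1]=y_1(x_u-s),\qquad f_2[x,y_2]=x^q+y_2(x_u+s-1)$$

involve only the monomials $y_j$, $y_jx_v$ and $x^q$, so they define $f_1\in A(G_1)$ and $f_2\in A(G_2)$. We claim that

$$\max_{y_1}f_1[x,y_1]\;=\;x^p\;=\;\min_{y_2}f_2[x,y_2]\qquad\text{for all }x. \tag{2}$$

If $s=0$, then $x^q=1$ and all three terms equal $x_u$. If $s\ge1$, then $x^q=0$ and $x_u-s\le0\le x_u+s-1$, so all three terms equal $0$.

By (2), $f_1\le f_2$ on $\mathcal S_G$. If $\mathcal S_G$ were decomposable into $\mathcal S_{G_1}$ and $\mathcal S_{G_2}$, Lemma 1 would give $h\in A(\bar G)$ between $f_1$ and $f_2$, and (2) would force $h[x]=x^p$ for all $x$. Since $p\notin I(\bar G)$, this expresses $x^p$ as a combination of other monomials, contradicting the Fact. □

The first equality in (2) is, up to sign, the quadratization of Kolmogorov and Zabih [12] and Freedman and Drineas [8]. The second applies the same identity to the last term of $x^p=x^q-x^q(1-x_u)$, a step also used by Anthony, Boros, Crama and Gruber [1, Section 4.2]. The argument never needs to know whether $f_1\le f_2$ defines a facet.

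**Example 1.** Write $z_j$ for $z_{w_j}$ and $z_{jv}$ for $z_{\{w_j,v\}}$. If $\bar G$ consists of two nonadjacent nodes $u,a$, then $f_1\le f_2$ reads

$$z_{1u}+z_{1a}-z_1\;\le\;z_a+z_{2u}-z_{2a},$$

which is one of Padberg's inequalities for a cycle of length four [15]. If $\bar G$ is the triangle graph on $u,a,b$, it reads

$$z_{1u}+z_{1a}+z_{1b}-2z_1\;\le\;z_{\{a,b\}}+z_2+z_{2u}-z_{2a}-z_{2b}.$$

The only function of $x_u,x_a,x_b$ that fits between these two sides is $x_ux_ax_b$. This recovers the conclusion of [6] that the Boolean quadric polytope need not decompose along a triangle. ◇

## 3 Decomposability with incomplete intersection hypergraphs

Let $\kappa(\bar G)$ be the number of edges that must be added to make $\bar G$ complete. By completing the intersection and then applying Fourier elimination, Del Pia and Khajavirad [6, Theorem 4] showed that the pieces may be convexified in groups of $2^{\kappa(\bar G)}$. We use the same completion, but replace elimination by Helly's theorem [10]: a finite family of at least $d+1$ convex sets in $\mathbb R^d$ has a common point if every $d+1$ of its members do.

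**Theorem 3.** *Suppose that $G$ is the union of section hypergraphs $G_j$, $j\in J$, with $|J|\ge2$, any two of which intersect in the same hypergraph $\bar G$. Let $k$ be an integer with $\kappa(\bar G)+1\le k\le|J|$, and write $G_K=\bigcup_{j\in K}G_j$. Then $\mathcal S_G$ is decomposable into the sets $\mathcal S_{G_K}$, where $K\subseteq J$ and $|K|=k$.*

*Proof.* An edge of $G$ inside $V(\bar G)$ belongs to every $G_j$, and an edge of $G_i$, $i\notin K$, that lies inside $V(G_K)$ lies inside $V(\bar G)$. Hence each $G_K$ is a section hypergraph of $G$. Let $M$ be the set of the $\kappa(\bar G)$ edges missing from $\bar G$, and let $G'$ and $G_j'$ be obtained by adding $M$ to $G$ and $G_j$. These hypergraphs satisfy the hypothesis of Theorem 1.

Let $z\in\mathbb R^{I(G)}$ satisfy $z|_{G_K}\in\mathrm{MP}_{G_K}$ whenever $|K|=k$, and consider the convex sets

$$C_j=\big\{t\in\mathbb R^M:(z|_{G_j},t)\in\mathrm{MP}_{G_j'}\big\},\qquad j\in J.$$

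Given $K$ with $|K|=k$, write $z|_{G_K}=\sum_x\lambda_x(x^e)_{e\in I(G_K)}$ as a convex combination over the binary vectors $x$ on $V(G_K)$. Then $\sum_x\lambda_x(x^e)_{e\in M}$ lies in $C_j$ for every $j\in K$. Since $k\ge|M|+1$, Helly's theorem gives a point $t$ in all the sets $C_j$. By Theorem 1, $(z,t)\in\mathrm{MP}_{G'}$, and dropping the coordinates in $M$ gives $z\in\mathrm{MP}_G$. □

Since $\kappa+1\le2^\kappa$, the choice $k=2^{\kappa(\bar G)}$ recovers [6, Theorem 4] whenever $J$ has subsets of that size. The choice $k=\kappa(\bar G)+1$ gives strictly smaller groups as soon as $\kappa(\bar G)\ge2$. We do not determine whether this group size is best possible in that range.
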